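# Compact robust counterparts for ellipsoidal uncertainty without the Slater condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben-Tal and Nemirovski showed that the robust counterpart of a linear program whose data range over an intersection of ellipsoids is an explicit conic quadratic program, provided the intersection is bounded and satisfies the Slater condition. We remove both assumptions. For every nonempty intersection with rational data we write down, in polynomial time, an exact conic quadratic reformulation. Its size is of the same order as theirs, plus a term logarithmic in the bit length of the data, and its number of cones is asymptotically optimal on a family of examples. The tool is an exact dual for conic quadratic and semidefinite systems which uses the data four times, whereas duals of Ramana's type repeat them for every step of facial reduction. For real data, our formulations are exact once an integer parameter exceeds a threshold depending on the data.

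*Keywords:* Robust linear programming; Ellipsoidal uncertainty; Conic quadratic programming; Exact duality; Facial reduction

## 1. Introduction

Suppose that the $m\times n$ matrix of the linear program $\min\{c^Tx \mid Ax\ge 0,\ f^Tx=1\}$ is only known to lie in a set $\mathcal U$. The *robust counterpart* of the program is

$$(P_{\mathcal U})\qquad \min\{c^Tx \mid Ax\ge 0\ \ \forall A\in\mathcal U;\ f^Tx=1\},$$

and its feasible points are called *r-feasible*. We study *ellipsoidal* uncertainty: the $i$th row of $A$ is $(a_i+B_iu)^T$, where $u$ runs through

$$Z=\{u\in\mathbb R^d \mid \|Q_\ell u+q_\ell\|\le\rho_\ell,\ \ell=1,\dots,k\}.\tag{1}$$

Here $Q_\ell$ has $M_\ell\ge1$ rows, and we put $M=\sum_\ell M_\ell$.

Ben-Tal and Nemirovski [2, Theorem 3.1] convert $(P_{\mathcal U})$ to a conic quadratic program (CQP) with $mk$ Lorentz cones, whose coefficients are read off the data. They assume boundedness and the Slater condition; a condition of Slater type also remains in the general conic version in [1]. This condition fails when the ellipsoids merely touch, and the CQP can then lose r-feasible points (see Section 3.2).

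Two remedies are known. The first is facial reduction [4]: restrict $u$ to the affine hull of $Z$. This shows that a small CQP *exists*. However, the affine hull may be irrational for rational data, and no polynomial time method for finding it is known.

The second remedy is Ramana's extended dual [14] and its relatives [10–12,15]. These are explicit, but they consist of a chain of stages, each repeating the data. For (1), a chain covering all steps of facial reduction has length of order $\min\{k,d\}$. Even if it is shared among the rows, it costs order $\min\{k,d\}(M+d)$ variables. Moreover, the versions we know use cones more general than Lorentz cones.

We show that the chain can be avoided. Let $Z$ be nonempty, with integer data of $L$ bits. Our main result, Theorem 3.1, makes the CQP of [2] exact by adding linear constraints, $2d$ three-dimensional cones per row, and one common system with $O(M+d+\log L)$ variables and cones. The underlying duality theorem applies to semidefinite systems as well. For a $\nu\times\nu$ matrix inequality in $e$ variables with $L$-bit integer data, it gives an exact dual with $O(\nu^2+e+\log L)$ variables, against order $\nu^2\min\{e,\nu\}$ in [14,15].

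These results concern exact reformulation. The auxiliary variables may be doubly exponentially large or small, and we make no claim about numerical behaviour.

Several ingredients are borrowed. Detecting always-active constraints by maximizing capped slacks is due, in the linear case, to Freund, Roundy and Todd [7]. Doubly exponential bounds for semidefinite systems appear in [13]. Fixing a tiny constant by a squaring chain together with its dual is in the spirit of Tarasov and Vyalyi [18]. The new step is Proposition 2.1, in which the optimality conditions of one *perturbed* problem determine the minimal face of the *unperturbed* one exactly.

Section 2 develops the duality theorem, and Section 3 states the result on $(P_{\mathcal U})$, which is proved in the Appendix. Section 4 gives two examples which limit further improvement.

## 2. Exact duality without regularity assumptions

### 2.1. The construction

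We use conic duality in the following standard form (see [16]).

**(D)** *Let $\mathcal K$ be a closed convex cone and $F$ an affine map whose image meets the relative interior of $\mathcal K$. If an affine function $\phi$ is nonnegative on $\{z\mid F(z)\in\mathcal K\}$, then $\phi(\cdot)=\langle\eta,F(\cdot)\rangle+\beta$ for some $\eta\in\mathcal K^*$ and $\beta\ge0$.*

Let $\mathbf E$ be the space of symmetric $\nu\times\nu$ matrices with a fixed block-diagonal structure, equipped with the trace inner product. The cone of positive semidefinite $2\times2$ matrices is a three-dimensional Lorentz cone, so systems with blocks of order at most 2 are conic quadratic. Given a linear map $\mathcal A:\mathbb R^e\to\mathbf E$, put

$$K=\{z\mid \mathcal Az\succeq0\},\qquad s=e+\dim\mathbf E .$$

Our goal is to describe $K^*=\{\gamma\mid\gamma^Tz\ge0\ \forall z\in K\}$.

Since $K$ is closed under addition, one of the ranges of the matrices $\mathcal Az$, $z\in K$, contains all the others. Call it $V$, let $r=\dim V$, and let $\Pi\in\mathbf E$ be the orthogonal projector onto $V$. Applying (D) to the cone $\{X\succeq0\mid X=\Pi X\Pi\}$, we get

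$$K^*=\{\mathcal A^*(Y+W)\mid Y,W\in\mathbf E,\ Y\succeq0,\ \Pi W\Pi=0\}.\tag{2}$$

The difficulty is that $\Pi$ is unknown. We therefore let a system of constraints determine it.

Fix $R>0$ and $\varepsilon\in(0,1]$. Consider the following homogeneous system in the variables $\tau\ge0$, $z,z'\in\mathbb R^e$ and $S,G,H,T,P\in\mathbf E$:

$$\|z\|_\infty\le R\tau,\qquad 0\preceq S\preceq\tau I,\qquad S\preceq\mathcal Az+\varepsilon\tau I;\tag{3a}$$

$$G,H\succeq0,\qquad G+H\succeq\tau I,\qquad R\|\mathcal A^*G\|_1+\varepsilon\operatorname{tr}G+\operatorname{tr}H\le\operatorname{tr}S;\tag{3b}$$

$$T\succeq0,\quad T\succeq2S-\tau I,\quad 0\preceq P\preceq\tau I,\quad P\preceq\mathcal Az',\quad \operatorname{tr}T\le\operatorname{tr}P.\tag{3c}$$

We impose two conditions on the parameters.

- **A.** There is $\bar z$ with $\|\bar z\|_\infty\le R$ and $\mathcal A\bar z\succeq(\nu+1)\Pi$.
- **B.** If $\|z\|_\infty\le R$ and $\mathcal Az+\varepsilon I\succeq0$, then $\mathcal Az+\varepsilon I$ has at most $r$ eigenvalues greater than $1/2$.

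**Proposition 2.1.** *Under A and B, a pair $(\tau,P)$ extends to a solution of (3) if and only if $\tau\ge0$ and $P=\tau\Pi$.*

**Proof.** For $\tau=0$ the system forces $P=0$ and has the zero solution. By homogeneity, it remains to treat $\tau=1$.

Take a solution. By (3a) and (3b),

$$\operatorname{tr}S\le\langle G+H,S\rangle\le\langle G,\mathcal Az+\varepsilon I\rangle+\langle H,S\rangle\le\operatorname{tr}S-\langle H,I-S\rangle .$$

As $H$ and $I-S$ are positive semidefinite, their inner product is zero. Hence $S$ acts as the identity on the range of $H$. Next, A and (3b) give

$$(\nu+1)\langle G,\Pi\rangle\le\langle G,\mathcal A\bar z\rangle\le R\|\mathcal A^*G\|_1\le\operatorname{tr}S\le\nu .$$

Thus every unit vector $v\in V$ satisfies $v^TGv<1$, and so $v^THv>0$. It follows that $\operatorname{rank}H\ge r$.

On the range of $H$ we have $v^TTv\ge v^T(2S-I)v=\|v\|^2$. Since $T\succeq0$, we obtain $\operatorname{tr}P\ge\operatorname{tr}T\ge r$. On the other hand, $0\preceq P\preceq\mathcal Az'$ shows that $z'\in K$ and that the range of $P$ lies in $V$. Together with $P\preceq I$, this gives $P\preceq\Pi$. Comparing traces, we get $P=\Pi$.

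Conversely, maximize $\operatorname{tr}S$ subject to (3a) with $\tau=1$. The feasible set is compact, and $z=0$, $S=\varepsilon I/2$ is strictly feasible. By (D), the optimal value equals the minimum of the left hand side of the last inequality in (3b) over $G,H\succeq0$ with $G+H\succeq I$, and this minimum is attained. An optimal primal-dual pair therefore satisfies (3a) and (3b).

By B and monotonicity of eigenvalues, $S$ has at most $r$ eigenvalues above $1/2$, and none above 1. So the positive part $T$ of $2S-I$ has trace at most $r$. Now (3c) holds with $P=\Pi$ and $z'=\bar z$. □

### 2.2. Choosing and encoding the parameters

Call an integer $N\ge1$ *admissible* for $\mathcal A$ if A and B hold with

$$R=2^{2^N},\qquad \varepsilon=2^{-2^{2N}}.\tag{4}$$

Throughout, $C,C_0,C_1$ and the constants in $O(\cdot)$ are absolute.

**Lemma 2.1.** *For every $\mathcal A$, all sufficiently large $N$ are admissible. If the coefficient matrices of $\mathcal A$ have integer entries of absolute value at most $2^L$, $L\ge1$, then every $N\ge C(s+\log L)$ is admissible.*

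**Proof.** Consider two problems in the variables $z\in\mathbb R^e$, $\theta\in[0,1]$ and $F,X\in\mathbf E$:

$$\theta_1=\max\{\theta\mid \|z\|_\infty\le1,\ F^2=F,\ \operatorname{tr}F=r,\ \mathcal Az-\theta F=X^2\},$$

$$\theta_2(R)=\min\{\theta\mid \|z\|_\infty\le R,\ F^2=F,\ \operatorname{tr}F=r+1,\ 2\mathcal Az+2\theta I-F=X^2\}.$$

The second is needed only for $r<\nu$, since otherwise B is trivial. Both feasible sets are nonempty and compact.

By the definition of $V$, we have $\theta_1>0$. At a maximizer $\mathcal Az\succeq\theta_1F$, which forces $F=\Pi$. Hence A holds whenever $R\ge(\nu+1)/\theta_1$.

Also $\theta_2(R)>0$, because $\theta=0$ would give $z\in K$ with $\operatorname{rank}\mathcal Az>r$. Suppose B fails at some $z$. Let $F$ project onto the span of $r+1$ orthonormal eigenvectors of $\mathcal Az+\varepsilon I$ with eigenvalues above $1/2$, each supported in one block. Then $\theta=\varepsilon$ is feasible in the second problem. Hence B holds whenever $\varepsilon<\theta_2(R)$.

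The function $1/\theta_2(R)$ is semialgebraic, so it is bounded by a fixed power of $R$ for large $R$ [3, Section 2.6]. Since $\varepsilon=R^{-2^N}$, the first claim follows.

For integer data we use the main theorem of [9], specialized to degree 2. Let a compact set in $\mathbb R^p$, $p\ge2$, be given by $p'$ equations and nonstrict inequalities of degree at most 2, with integer coefficients bounded by $h\ge 2p+2p'$. Then the minimum and the maximum of any coordinate, if nonzero, have absolute value at least $(2^{4+p/2}h)^{-p4^p}$.

In our problems $p,p'=O(s)$. Thus $\log_2(1/\theta_1)\le2^{C_0s}L$, and A holds for $N\ge C(s+\log L)$ with $C$ large. For such $N$, all coefficients of the second problem are at most $R$ in absolute value. So $\log_2(1/\theta_2(R))\le2^{C_1s}2^N<2^{2N}$, provided $C>C_1$. This gives B. □

The numbers (4) are too long to be written down, but multiplication by them has a short description.

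**Lemma 2.2.** *For $N\ge1$, the relation "$a\ge0$ and $b=2^{-2^N}a$" holds if and only if the following system in $\xi_j,\eta_j,\zeta_j$ is solvable:*

$$\begin{pmatrix}a&\xi_j\\ \xi_j&\xi_{j+1}\end{pmatrix}\succeq0,\qquad \begin{pmatrix}\eta_{j+1}&\eta_j/2\\ \eta_j/2&\zeta_j\end{pmatrix}\succeq0\qquad(0\le j<N),$$

$$\xi_0=a/2,\qquad\eta_N=a,\qquad b=\xi_N=\eta_0/2-\sum_{j<N}\zeta_j .$$

**Proof.** Put $t_j=2^{-2^j}$, so that $t_0=1/2$ and $t_{j+1}=t_j^2$. The first family of inequalities gives $a\ge0$ and, by induction, $\xi_j\ge at_j$. Hence $b\ge at_N$.

Testing the second family on the vectors $(t_j,-1)$ gives $\eta_{j+1}t_{j+1}-\eta_jt_j+\zeta_j\ge0$. Summing over $j$, we get $b\le at_N$.

For the converse, take $\xi_j=at_j$, $\eta_j=2t_j\eta_{j+1}$ and $\zeta_j=t_{j+1}\eta_{j+1}$. □

### 2.3. The dual

**Theorem 2.1.** *For every $N\ge1$ there is an explicit homogeneous conic system $\mathcal D_N$, in $\gamma\in\mathbb R^e$ and auxiliary variables, with the following properties.*

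(i) *If $N$ is admissible for $\mathcal A$, then $\gamma\in K^*$ if and only if $\gamma$ extends to a solution of $\mathcal D_N$.*

(ii) *The system has $O(s+N)$ scalar variables and linear constraints, and $O(N)$ matrix inequalities of order 2. In addition, for each block of $\mathbf E$ it has $O(1)$ matrix inequalities of at most twice the order of that block. If all blocks have order at most 2, the system is conic quadratic.*

(iii) *Each of $\mathcal A$ and $\mathcal A^*$ occurs twice. All other coefficients are absolute constants.*

**Proof.** Start with (3) and (4), and replace $\|\mathcal A^*G\|_1$ by a variable which bounds it through $O(e)$ linear constraints. The parameters then occur in four products, each of $R$ or $\varepsilon$ with a nonnegative scalar. Encode these by Lemma 2.2, reading $a=Rb$ as $b=R^{-1}a$. Add the constraints

$$\gamma=\mathcal A^*(Y+W),\qquad Y\succeq0 .$$

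Finally put $J=\tau I-P$, and link the corresponding blocks of $W$ and $J$ by new variables $D,D'$ as follows, omitting the block index.

- For order 1, require $-J\le W\le J$.
- For order 2, require $W=D+\Omega D'-D'\Omega$, where $-J\preceq D\preceq J$, $-J\preceq D'\preceq J$ and $\Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$.
- For larger orders, require, as in [14], $W=D+D^T$ and $\begin{pmatrix}J&D\\D^T&\tau I\end{pmatrix}\succeq0$.

Properties (ii) and (iii) hold by construction.

For admissible $N$, Proposition 2.1 says that $J=\tau(I-\Pi)$, with $\tau\ge0$ arbitrary. In view of (2), we must check two things: the links imply $\Pi W\Pi=0$, and every $W$ with $\Pi W\Pi=0$ satisfies them for all large $\tau$. For $\tau=0$ they give $W=0$, so let $\tau>0$. We use the fact that

$$-J\preceq D\preceq J\quad\Longrightarrow\quad\ker J\subset\ker D.\tag{5}$$

For blocks of order at most 2 in which $\Pi$ is $0$ or $I$, both statements are immediate. In the remaining case of order 2, we have $J=\tau vv^T$ and $\Pi=ww^T$, with $v$ a unit vector and $w=\Omega v$. By (5), $D$ and $D'$ are multiples of $vv^T$, with arbitrary coefficients in $[-\tau,\tau]$. So $W$ is a combination of $vv^T$ and $vw^T+wv^T$ with these coefficients. These two matrices span $\{W\mid w^TWw=0\}$.

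For larger blocks, the link implies $\Pi D=0$, and hence $\Pi W\Pi=0$. Conversely, if $\Pi W\Pi=0$, then $D=\frac12(I-\Pi)W(I+\Pi)$ satisfies the link for all large $\tau$. □

**Remark 2.1.** For a set $\mathcal F=\{z\mid A_0+\mathcal Az\succeq0\}$, apply the theorem to the cone $\widehat K=\{(t,z)\mid t\ge0,\ tA_0+\mathcal Az\succeq0\}$. If $\mathcal F\neq\emptyset$, the points of $\widehat K$ with $t=0$ are recession directions of $\mathcal F$. Therefore

$$\alpha+\gamma^Tz\ge0\ \ \forall z\in\mathcal F\quad\Longleftrightarrow\quad(\alpha,\gamma)\in\widehat K^*.\tag{6}$$

Thus a feasible problem $\inf_{\mathcal F}\gamma^Tz$ has the dual $\max\{\beta\mid(-\beta,\gamma)\in\widehat K^*\}$, with no gap, and with attainment when the value is finite. Also, $\mathcal F=\emptyset$ if and only if $(-1,0)\in\widehat K^*$.

## 3. The robust counterpart under ellipsoidal uncertainty

### 3.1. The uncertainty sets

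In [2], the set $\mathcal U$ is an intersection of sets $\{\Pi_\ell(u^\ell)\mid\|Q_\ell u^\ell\|\le1\}$ with affine maps $\Pi_\ell$. This is a special case of (1). Indeed, collect all $u^\ell$ in one vector $u$, and write the equations $\Pi_\ell(u^\ell)=\Pi_0(u^0)$ as one constraint of radius zero. Our only geometric assumption is $Z\ne\emptyset$.

### 3.2. The regular case

The reformulation of [2] replaces the $i$th uncertain constraint by

$$B_i^Tx=\sum_\ell Q_\ell^T\mu_{i\ell},\qquad a_i^Tx\ge\sum_\ell(q_\ell^T\mu_{i\ell}+\rho_\ell\lambda_{i\ell}),\qquad\|\mu_{i\ell}\|\le\lambda_{i\ell}.\tag{7}$$

Cones with $\rho_\ell=0$ can be dropped. Under the Slater condition, (7) is exact by (D).

To see what happens otherwise, let $Z$ be the intersection of the unit discs centred at $(\pm1,0)$, and take the constraint $u_2x_1\ge0$. Since $Z=\{0\}$, every $x_1$ satisfies it. But (7) forces both multipliers to be horizontal, and so it allows only $x_1=0$.

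### 3.3. The general case

**Theorem 3.1.** *Let the set $Z$ in (1) be nonempty; it may be unbounded and may violate the Slater condition. For every $N\ge1$ there is an explicit conic quadratic program $(\mathrm{CQP}_N)$, with objective $c^Tx$, which has the following properties.*

(i) *It contains the $mk$ Lorentz cones of (7), a further $2md+O(M+d+N)$ Lorentz cones of dimension three, and $O(m(M+d)+N)$ auxiliary variables and linear constraints. Each $Q_\ell$ enters through $2m+O(1)$ products of $Q_\ell$ or $Q_\ell^T$ with a vector of variables.*

(ii) *For all sufficiently large $N$, a vector $x$ is r-feasible if and only if it extends to a feasible solution of $(\mathrm{CQP}_N)$.*

(iii) *If all $Q_\ell,q_\ell,\rho_\ell$ have integer entries of absolute value at most $2^L$, $L\ge1$, then (ii) holds for every $N\ge C(M+d+\log L)$. In particular, for rational data an exact reformulation can be written down in polynomial time.*

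The proof is given in the Appendix.

**Remark 3.1.** If each row has its own uncertainty set, the theorem can be applied row by row. For rational data, the total size is then linear in the total size of these sets. Chains of Ramana's type cannot be shared in this situation, and they multiply the size by a factor of order $\min\{k,d\}$.

## 4. Examples

### 4.1. The number of cones

Let $p\ge3$ and $k\ge2$, and let $b_1,\dots,b_k\in\mathbb R^2$ be pairwise nonparallel unit vectors. Consider the uncertain constraints

$$t_i-\langle X_i,U\rangle\ge0\quad(i=1,\dots,m),\qquad U\in Z=\{U\in\mathbb R^{p\times2}\mid\|Ub_\ell\|\le1\ \forall\ell\},\tag{8}$$

in the variables $(t_i,X_i)$. A separate variable carries the normalization $f^Tx=1$. This $Z$ is bounded and satisfies the Slater condition.

**Proposition 4.1.** *Suppose the r-feasible set of (8) is the projection of a set given by finitely many linear constraints and by Lorentz cone constraints of dimensions $n_j\ge3$. Then there are at least $mk$ such cones, and $\sum_j(n_j-2)\ge mk(p-1)$.*

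System (7) attains both bounds. With $p$ fixed and $b_\ell=(\ell^2-1,2\ell)/(\ell^2+1)$, Theorem 3.1 uses $mk+O(m+k)$ cones. So its count is optimal within a factor $1+o(1)$ as $m,k\to\infty$.

The proof uses cone factorizations [8], orthogonality in Lorentz cones as in [6], and generic smoothness as in [17].

**Proof.** Write the representation as $F(x,z)\in\mathcal K$. Replace $\mathcal K$ by its smallest face containing all feasible values of $F$. This face is a product of zero cones, rays and some of the original Lorentz cones, and (D) applies to it.

For a unit vector $y\in\mathbb R^p$, consider the r-feasible point with $(t_i,X_i)=(1,yb_\ell^T)$ and all other pairs zero. Let $\xi^{i\ell}(y)$ be the value of $F$ at a lift of this point.

For $U$ in the manifold $\mathcal M=\{U\mid U^TU=I_2\}\subset Z$, let $\eta^{i}(U)$ be a multiplier given by (D) for the inequality $t_i-\langle X_i,U\rangle\ge0$. The constant in (D) vanishes, since this inequality is tight at zero. As $1-y^TUb_\ell=\frac12\|y-Ub_\ell\|^2$, we obtain

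$$\sum_j\langle\xi_j^{i\ell}(y),\eta_j^{i'}(U)\rangle=\begin{cases}\frac12\|y-Ub_\ell\|^2,&i=i',\\0,&i\ne i'.\end{cases}\tag{9}$$

Each term is a product of two nonnegative scalars or an inner product of two vectors of a Lorentz cone.

All these maps can be chosen semialgebraic. Outside a closed nowhere dense set they are then $C^1$, and the type of each component (zero, nonzero boundary, or interior) is locally constant [5, Chapters 6, 7]. The maps $U\mapsto Ub_\ell$ from $\mathcal M$ to the sphere are open. Hence there is a nonempty open set $\mathcal O\subset\mathcal M$ such that all $\eta^i_j$ on $\mathcal O$, and all $\xi_j^{i\ell}$ on $\mathcal Ob_\ell$, are $C^1$ and of constant type. Fix $U_0\in\mathcal O$.

For $i=i'$ and $y=Ub_\ell$, all terms of (9) vanish. So for each $j$, either one factor is identically zero on these neighbourhoods, or $j$ is a Lorentz cone and

$$\xi_j^{i\ell}(y)=\alpha_j(y)\,(1,\varphi_j(y)),\qquad\eta_j^i(U)=\beta_j(U)\,(1,-\varphi_j(Ub_\ell)),\tag{10}$$

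with $\alpha_j,\beta_j>0$ and $\|\varphi_j\|=1$.

Put $y_0=U_0b_\ell$, and let $J_{i\ell}$ be the set of indices of the second kind with $d\varphi_j(y_0)\ne0$. Setting $U=U_0$ and letting $y\to y_0$ in (9), we find

$$\|h\|^2=\sum_{j\in J_{i\ell}}\alpha_j(y_0)\beta_j(U_0)\|d\varphi_j(y_0)h\|^2\qquad\forall h\perp y_0 .$$

Since $d\varphi_j$ has rank at most $n_j-2$, we get $\sum_{j\in J_{i\ell}}(n_j-2)\ge p-1$. It remains to show that the sets $J_{i\ell}$ are disjoint. Let $j\in J_{i\ell}\cap J_{i'\ell'}$.

Suppose $i\ne i'$. By (9), the nonzero vector $\eta_j^{i'}(U_0)$ of the cone is orthogonal to all $\xi_j^{i\ell}(y)$. Among these are two nonparallel vectors of the cone, and their sum is interior. This is impossible.

Suppose $i=i'$ and $\ell\neq\ell'$. Then (10) shows that, on $\mathcal O$, the value $\varphi_j(Ub_\ell)$ depends only on $Ub_{\ell'}$. Take $U\in\mathcal O$ with $Ub_\ell=y_0$, and put $y'=Ub_{\ell'}$. For each $h\perp y_0,y'$ there is a skew-symmetric $\Gamma$ with $\Gamma y_0=h$ and $\Gamma y'=0$. Differentiating along $e^{t\Gamma}U$ gives $d\varphi_j(y_0)h=0$.

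Since $p\ge3$, small rotations of $U_0$ fixing $y_0$ produce two different hyperplanes $\{y_0,y'\}^\perp$ of $y_0^\perp$. Hence $d\varphi_j(y_0)=0$, a contradiction. □

### 4.2. The dependence of $N$ on the data

Can one value of $N$ serve all real data of a given format? Take $d=k$, $M_\ell=2$, $q_\ell=(-1,0)^T$ and $\rho_\ell=1$. Stack the $Q_\ell$ into a $2k\times k$ matrix $Q$, and write $Z(Q)$ for the set (1). It always contains $0$. We ask whether the single inequality $u_k\ge0$ holds on $Z(Q)$.

**Proposition 4.2.** *Let $\Phi$ be any condition, convex or not, which does not depend on $Q$. Suppose that for every real $Q$, the inequality $u_k\ge0$ holds on $Z(Q)$ if and only if there are vectors $\xi_1,\dots,\xi_p$ and $\zeta_1,\dots,\zeta_p$ such that the list $(\xi_j,\zeta_j,Q\xi_j,Q^T\zeta_j)_{j\le p}$ satisfies $\Phi$. Then $p\ge(k-1)/2$.*

**Proof.** Assume $k\ge2p+2$. Let $Q_\ell u=(u_{\ell-1},u_\ell)^T$, where $u_0=0$. The constraints successively force $u_1=\dots=u_k=0$. So there are vectors $\xi_j,\zeta_j$ satisfying $\Phi$.

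Choose a nonzero $g\in\mathbb R^{2k}$ which is orthogonal to all $\zeta_j$ and has blocks $(g_\ell,0)$, with $g_\ell=0$ for $\ell>p+1$. Choose a nonzero $h\in\mathbb R^k$ which is orthogonal to all $\xi_j$ and is supported on the coordinates $p+1,\dots,2p+1$.

Let $\ell_0$ be the first index with $g_{\ell_0}\ne0$. Pick $v$ with $h^Tv\ne0$ such that $v_\ell=0$ for $\ell<\ell_0$, $v_\ell\in[1,2]$ for $\ell_0\le\ell<k$, and $v_k=-1$. Rescale $g$ so that $g_{\ell_0}h^Tv>0$ and $|g_\ell h^Tv|<1$ for all $\ell$.

The matrix $Q'=Q+gh^T$ produces the same list as $Q$. Hence $u_k\ge0$ should hold on $Z(Q')$. However, $Q'_\ell v=0$ for $\ell<\ell_0$, and $Q'_\ell v$ has a positive first coordinate for $\ell\ge\ell_0$. Thus $tv\in Z(Q')$ for small $t>0$, although $tv_k<0$. □

So a formulation which sees $Q$ only through matrix-vector products, and is exact for all real data, needs order $k$ such products, as Ramana's chain does. Theorem 3.1 avoids this by using one more piece of information, a bound on the bit length.

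## Appendix. Proof of Theorem 3.1

Let $\mathcal I$ be the set of indices $\ell$ whose constraint in (1) is an equality at every point of $Z$. Let $u^*$ be the point of $Z$ of least Euclidean norm.

**(I)** *The inequality $(a_i+B_iu)^Tx\ge0$ holds on $Z$ if and only if there are $\mu_{i\ell},\lambda_{i\ell},w_{i\ell}$ and $g_i,h_i\in\mathbb R^d$ such that*

$$\begin{gathered}B_i^Tx=\sum_\ell Q_\ell^T\mu_{i\ell}+g_i,\qquad g_i=\sum_\ell Q_\ell^Tw_{i\ell},\qquad\|\mu_{i\ell}\|\le\lambda_{i\ell},\\ a_i^Tx+\sum_{j=1}^dh_{ij}\ge\sum_\ell(q_\ell^T\mu_{i\ell}+\rho_\ell\lambda_{i\ell}),\end{gathered}\tag{11}$$

*and*

$$w_{i\ell}=0\quad(\ell\notin\mathcal I),\qquad h_{ij}=g_{ij}u_j^*\quad(j=1,\dots,d).\tag{12}$$

Indeed, a convex subset of a Euclidean sphere has at most one point. So $Q_\ell u=Q_\ell u^*$ for $u\in Z$ and $\ell\in\mathcal I$. Hence (11) and (12) give $g_i^Tu=\sum_jh_{ij}$ on $Z$, and the inequality follows by Cauchy–Schwarz.

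Conversely, $Z$ is described by the equations $Q_\ell u=Q_\ell u^*$, $\ell\in\mathcal I$, together with the constraints $\ell\notin\mathcal I$. By averaging, some point of $Z$ satisfies all the latter strictly. Now (D) supplies $w_{i\ell}$ for $\ell\in\mathcal I$ and $(\lambda_{i\ell},\mu_{i\ell})$ for $\ell\notin\mathcal I$. Set the other multipliers to zero.

It remains to express (12) without knowing $\mathcal I$ or $u^*$. Consider the auxiliary problem

$$\begin{array}{ll}\min&\sum_jy_j-\sum_\ell\theta_\ell\\[2pt] \text{s.t.}&\|Q_\ell u+q_\ell\|\le\rho_\ell,\qquad\begin{pmatrix}1&u_j\\u_j&y_j\end{pmatrix}\succeq0,\\[2pt] &\|Q_\ell v+tq_\ell\|\le t\rho_\ell-\theta_\ell,\qquad0\le\theta_\ell\le1,\qquad t\ge1,\end{array}\tag{13}$$

where $\ell=1,\dots,k$ and $j=1,\dots,d$.

**(II)** *Problem (13) is solvable. At every optimal solution, $u=u^*$ and $y_j=(u_j^*)^2$, while $\theta_\ell=0$ for $\ell\in\mathcal I$ and $\theta_\ell=1$ for $\ell\notin\mathcal I$.*

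The problem splits into two independent parts. The part in $(u,y)$ minimizes $\|u\|^2$ over $Z$. In the other part $v/t\in Z$, so $\theta_\ell=0$ on $\mathcal I$. All remaining $\theta_\ell$ can equal 1 simultaneously: take $v/t$ to be the point obtained by averaging above, and take $t$ large. This proves (II).

Replace each norm constraint $\|\xi\|\le\pi$ in (13) by the equivalent system

$$\begin{pmatrix}\pi&\xi_j\\ \xi_j&\omega_j\end{pmatrix}\succeq0\quad\forall j,\qquad\sum_j\omega_j\le\pi .$$

Then (13) becomes a problem $\min_{z\in\mathcal F}\gamma^Tz$ as in Remark 2.1, with blocks of order at most 2 and size $s=O(M+d)$.

By (6), a point $z$ is optimal if and only if $z\in\mathcal F$ and $(-\gamma^Tz,\gamma)\in\widehat K^*$. Express the latter condition by the system $\mathcal D_N$ of Theorem 2.1. In the resulting conic quadratic system, multiply all constant terms by a new variable $\sigma\ge0$. Call the outcome $\mathcal S_N$.

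From now on, let $N$ be admissible for the map defining $\widehat K$. Then $\mathcal S_N$ is solvable for every $\sigma>0$, and each such solution has $z$ equal to $\sigma$ times an optimal solution of (13). For $\sigma=0$, the constraints $0\le\theta_\ell\le\sigma$ give $\theta=0$.

Using the variables $\sigma,u,y,\theta$ of $\mathcal S_N$ and new scalars $e_{ij}$, impose for all $i,\ell,j$

$$\|w_{i\ell}\|_\infty\le\sigma-\theta_\ell,\qquad-\begin{pmatrix}\sigma&u_j\\u_j&y_j\end{pmatrix}\preceq\begin{pmatrix}g_{ij}&h_{ij}\\h_{ij}&e_{ij}\end{pmatrix}\preceq\begin{pmatrix}\sigma&u_j\\u_j&y_j\end{pmatrix}.\tag{14}$$

**(III)** *A collection $(w_{i\ell},g_i,h_i)_{i,\ell}$ satisfies (12) for all $i$ if and only if it extends to a solution of $\mathcal S_N$ and (14).*

Take a solution. If $\sigma=0$, then (14) and (5) force all $w_{i\ell},g_i,h_i$ to vanish, so (12) holds.

If $\sigma>0$, then by (II) we have $\sigma-\theta_\ell=0$ for $\ell\notin\mathcal I$. Moreover, the rightmost matrix in (14) equals $\sigma(1,u_j^*)^T(1,u_j^*)$. By (5), the middle matrix is a multiple of it, whence $h_{ij}=g_{ij}u_j^*$.

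Conversely, given (12), put $e_{ij}=g_{ij}(u_j^*)^2$. Then take a solution of $\mathcal S_N$ with $\sigma$ larger than all $|g_{ij}|$ and $\|w_{i\ell}\|_\infty$. This proves (III).

We can now define

$$(\mathrm{CQP}_N)\qquad\min\{c^Tx\mid f^Tx=1;\ \ \mathcal S_N;\ \ (11)\text{ and }(14)\text{ for }i=1,\dots,m\}.$$

By (I) and (III), its feasible set projects exactly onto the r-feasible set whenever $N$ is admissible. Lemma 2.1 therefore gives (ii) and the bound in (iii). Rational data are made integer by clearing denominators in each constraint of (1). The program is then assembled by copying the data, which takes polynomial time.

Each row contributes the $k$ cones of (11), the $2d$ cones of (14), and $O(M+d)$ variables and linear constraints. It uses each $Q_\ell^T$ twice. By Theorem 2.1, the common system $\mathcal S_N$ contributes $O(M+d+N)$ variables, linear constraints and three-dimensional cones, and it uses the data $O(1)$ times. This proves (i). □

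**Remark A.1.** The regularity assumptions in [2, Remark 4.1(ii)] can be removed as well. Let $Z=\{u\mid A_0+\mathcal Au\succeq0\}$ be any nonempty set of this form, of size $s$. Apply (6) and Theorem 2.1 to each row, with one common copy of (3). This gives a semidefinite program with $O(ms+N)$ auxiliary variables, which is a CQP if all blocks have order at most 2. It is equivalent to $(P_{\mathcal U})$ for all large $N$, and for all $N\ge C(s+\log L)$ if $Z$ has $L$-bit integer data.
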